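# Nearly tight coreset bounds for sided, symmetrized and mixed α-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** A coreset is a weighted subset of the data that preserves the loss of every choice of $k$ cluster prototypes within a factor $1\pm\varepsilon$. We determine, up to polylogarithmic factors in $k/\varepsilon$, how large a coreset must be for clustering histograms with an α-divergence. The result covers every fixed $|\alpha|<1$, all $k$, all $\varepsilon\le 1/2$, and the sided, symmetrized and mixed objectives with a fixed mixing weight. The size does not depend on the number of histograms, the number of bins, or the ratio between bin values. For $k$ large in terms of $1/\varepsilon$, it is $\tilde\Theta(k\varepsilon^{-2-2/(1-|\alpha|)})$ for sided clustering and $\tilde\Theta(k\varepsilon^{-4/(1-|\alpha|)})$ for symmetrized and mixed clustering. Symmetrization therefore has a polynomial price whenever $0<|\alpha|<1$. The upper bounds are attained by alternating $k$-means++ seeding with random halving, in expected time $O(ndk)$ for $n$ histograms with $d$ bins. For $|\alpha|\ge1$, which includes the Kullback–Leibler and Jeffreys divergences, a coreset may have to contain the whole data set, even with two clusters and two bins.

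**Keywords:** α-divergence, mixed divergence, $k$-means clustering, coreset, $k$-means seeding, lower bound.

## 1. Introduction: Motivation and background

### 1.1. Summarizing a set of histograms

Bag-of-words models produce many histograms, with many bins, most of them almost empty. Nielsen, Nock and Amari [1] proposed to cluster such data with sided, symmetrized or mixed α-divergences. They showed that seeds sampled from the data give an approximate clustering. Their approximation factor grows with $\log k$ and with a power of the ratio between the largest and the smallest bin.

We ask how many histograms must be kept if the sample is to replace the data, that is, if it is to reproduce the loss of every candidate solution within $1\pm\varepsilon$. Such a sample is called a coreset.

Coresets have been built for Bregman divergences that are μ-similar, meaning within a factor $1/\mu$ of a squared Mahalanobis distance. Ackermann and Blömer [2] gave weak coresets. Feldman, Schmidt and Sohler [3] gave dimension-free summaries whose size is not polynomial in $k/\varepsilon$. Lucic, Bachem and Krause [4] gave coresets of size $O(dk^3/(\mu\varepsilon)^2)$. A sided α-divergence is a Bregman divergence in power coordinates, but for $\alpha\neq0$ its parameter μ again depends on the ratio between bins. These results do not address the symmetrized or mixed objectives.

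The case $\alpha=0$ is Euclidean $k$-means on the square roots of the histograms. There, coresets of size $\tilde O(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$ exist [5,6,7]. Size $\Omega(k\varepsilon^{-2})$ is necessary [8], and Huang, Li and Wu [9] proved that $\Omega(k\varepsilon^{-4})$ is necessary when $k=\Omega(\varepsilon^{-4})$.

For $|\alpha|<1$, an α-divergence is within a constant factor of the case $\alpha=0$, so one might expect the Euclidean size to persist. It does not. The exponent of $1/\varepsilon$ depends on α and on the type of clustering.

### 1.2. Sided, symmetrized and mixed α-clustering

A histogram is a vector of $d$ nonnegative bins. Powers of histograms are taken bin by bin. Put
$$A_b(x,c)=\frac1{b(1-b)}\sum_{\rm bins}\big(bx+(1-b)c-x^bc^{1-b}\big),$$
with the limits $A_1(x,c)=\mathrm{KL}(x:c)$ and $A_0(x,c)=\mathrm{KL}(c:x)$, where KL is the extended Kullback–Leibler divergence. The α-divergence is $D_\alpha(x:c)=A_{(1-\alpha)/2}(x,c)$, and then $D_\alpha(c:x)=A_{(1+\alpha)/2}(x,c)$.

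The mixed divergence [1,10] from $x$ to a prototype θ with two centers $l,r$ is
$$M(x,\theta)=\lambda D_\alpha(l:x)+(1-\lambda)D_\alpha(x:r)=\lambda A_{\frac{1+\alpha}2}(x,l)+(1-\lambda)A_{\frac{1-\alpha}2}(x,r).\tag{1}$$
Clustering is *right-sided* if $\lambda=0$, *left-sided* if $\lambda=1$, and *mixed* if $0<\lambda<1$. It is *symmetrized* if $0<\lambda<1$ and we require $l=r$.

A *query* $C$ is a set of at most $k$ prototypes. For a finite set $\mathcal H$ of histograms with positive weights $w_x$, put
$$M(x,C)=\min_{\theta\in C}M(x,\theta),\qquad L_w(C)=\sum_{x\in\mathcal H}w_xM(x,C).$$

**Definition 1 (Coreset).** *An ε-coreset is a system of weights $w'\ge0$ on $\mathcal H$ such that*
$$|L_{w'}(C)-L_w(C)|\le\varepsilon L_w(C)\quad\text{for every query }C.\tag{2}$$
*Its size is the number of nonzero weights.*

### 1.3. The size of α-coresets

Let $|\alpha|<1$. Call an exponent $b$ *active* if $A_b$ has a positive coefficient in (1). Let $p,q\ge2$ be the smallest numbers such that all active exponents lie in $[1/p,\,1-1/q]$. Table 1 lists their values. Put $\Gamma=p+q$ and
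$$N(k,\varepsilon)=k\,\varepsilon^{-q}+k\,\varepsilon^{-2}\min\{k,\varepsilon^{-\Gamma}\}^{1-2/\Gamma}.\tag{3}$$

**Table 1.** The exponents, with $s=2/(1-|\alpha|)$.

| Clustering | $p$ | $q$ | Order of $N$ for $k\ge\varepsilon^{-\Gamma}$ |
|---|---|---|---|
| Right-sided with $\alpha\ge0$, left-sided with $\alpha\le0$ | $s$ | $2$ | $k\varepsilon^{-2-s}$ |
| Right-sided with $\alpha\le0$, left-sided with $\alpha\ge0$ | $2$ | $s$ | $k\varepsilon^{-2-s}$ |
| Symmetrized or mixed | $s$ | $s$ | $k\varepsilon^{-2s}$ |

**Theorem 1.** *Fix α, λ and the type of clustering. For $k\ge1$ and $0<\varepsilon\le1/2$, let $S(k,\varepsilon)$ be the least number such that every finite weighted set of histograms, with any number of bins, has an ε-coreset of at most that size. If $|\alpha|<1$, then*
$$\frac{c_1\,N(k,\varepsilon)}{\log^4(2/\varepsilon)}\le S(k,\varepsilon)\le c_2\,N(k,\varepsilon)\log^{5\Gamma}(2k/\varepsilon),$$
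*where $c_1,c_2>0$ depend only on α and λ. If $|\alpha|\ge1$ and $k\ge2$, then $S(k,\varepsilon)=\infty$.*

For example, when $\alpha=1/2$ and $k$ is large, sided clustering needs about $k\varepsilon^{-6}$ histograms and symmetrized clustering needs about $k\varepsilon^{-8}$. Allowing a second center per cluster costs only logarithmic factors more.

At $\alpha=0$ the theorem recovers the Euclidean upper bound and matches it, up to logarithms, for every $k$. For $k<\varepsilon^{-4}$ it gives $\tilde\Omega(k^{3/2}\varepsilon^{-2})$, whereas the bounds quoted from [8,9] give $\Omega(k\varepsilon^{-2}+k^2)$.

### 1.4. Notations and paper overview

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $p,q$ and, in the lower bounds, on λ. A tilde also hides powers of $\log(2k/\varepsilon)$. We write $\rho(x,y)=\|\sqrt x-\sqrt y\|_2$. The letter σ denotes independent uniform signs. Expanding both sides gives the usual three-point identity for $0<b<1$:
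$$A_b(x,c)=A_b(x,o)+A_b(o,c)-\frac{\langle x^b-o^b,\;c^{1-b}-o^{1-b}\rangle}{b(1-b)}.\tag{4}$$

Section 2 describes the construction. Section 3 proves the lower bound, and Section 4 treats $|\alpha|\ge1$. Theorems 2, 3 and 4 together give Theorem 1. Section 5 concludes. Appendix A establishes the inequalities on α-divergences that we need, and Appendix B uses them to analyze the construction.

## 2. Coresets by seeding and halving

The construction uses weighted $k$-means++ seeding on the vectors $\sqrt x$. Its expected loss is at most $8(\ln k+2)$ times the optimal Euclidean $k$-means loss [11].

**Algorithm 1: Seed and halve**

**Input:** a weighted set $\mathcal H$, an integer $k$, a target size $N_0\ge 2k$.

While $n=|\mathcal H|>N_0$:

1. Pick seeds $z_1,\dots,z_k$ by $k$-means++ for $\rho^2$. Assign each $x$ to a nearest seed $z(x)=z_{i(x)}$. Let $W_i$ be the weight of the $i$-th cell, and let $E=\sum_xw_x\rho(x,z(x))^2$.
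2. Call $x$ *light* if $w_x\le4kW_{i(x)}/n$ and $w_x\rho(x,z(x))^2\le4E/n$.
3. Draw a sign $\sigma_x$ for each light $x$. Redraw all signs until at least half are negative.
4. Delete the light histograms with a negative sign, and double the weights of the other light histograms.

**Output:** the remaining weighted set.

We prove the guarantee for a wider family of queries. Let $I=[1/p,1-1/q]$. An *$I$-query* consists of two exponents $b_1,b_2\in I$ and at most $k$ prototypes $\theta=(\lambda_1,\lambda_2,c_1,c_2)$, where $\lambda_\nu\ge0$, $\lambda_1+\lambda_2=1$ and
$$M(x,\theta)=\lambda_1A_{b_1}(x,c_1)+\lambda_2A_{b_2}(x,c_2).$$
Every query of Section 1.2 is an $I$-query for the values of $p,q$ in Table 1.

**Theorem 2.** *Let $p,q\ge2$, with $q=2$ or $q\ge p$, and let $0<\varepsilon\le1/2$. There is $N_0\lesssim N(k,\varepsilon)\log^{5\Gamma}(2k/\varepsilon)$ such that, with probability at least $9/10$, the output of Algorithm 1 satisfies (2) for all $I$-queries simultaneously. The expected number of arithmetic operations is $O(ndk)$.*

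The proof is in Appendix B.

**Remark 1.** The authors of [1] advocate adapting α and λ to the data. With $p=q=2/(1-\alpha_0)$, one coreset serves all $|\alpha|\le\alpha_0<1$, all $\lambda\in[0,1]$ and all types of hard clustering. By Theorem 1, its size is within logarithmic factors of what the single choice $(\alpha_0,1/2)$ requires.

**Remark 2.** Sided and mixed centroids have closed forms [1]. For fixed $|\alpha|<1$, trying all partitions of the coreset therefore gives, with probability $9/10$, a $(1+O(\varepsilon))$-approximate sided or mixed clustering. This takes $O(ndk)+d\,2^{\mathrm{poly}(k/\varepsilon)}$ expected operations, with no assumption on the bins.

## 3. Lower bounds for sided, symmetrized and mixed α-coresets

**Theorem 3.** *For $|\alpha|<1$, $k\ge1$ and $0<\varepsilon\le1/2$, we have $S(k,\varepsilon)\gtrsim N(k,\varepsilon)/\log^4(2/\varepsilon)$. If $k\ge\varepsilon^{-\Gamma}$, then $S(k,\varepsilon)\gtrsim k\varepsilon^{-\Gamma}$.*

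All prototypes in this section have $l=r=c$, so they are allowed in every type of clustering. We write $M(x,c)$, also when $x$ and $c$ are single bins.

### 3.1. Two kinds of bins

Fix three numbers $(o,x_+,c_+)$ with $x_+,c_+\ge o$. A data histogram stores a bit $u$ in a bin by taking the value $o$ for $u=0$ and $x_+$ for $u=1$. A center stores a bit $v$ with the values $o$ and $c_+$. By (4), the bin contributes
$$u\pi+v\pi'-uv\kappa\tag{5}$$
to the divergence. Here $\pi=M(x_+,o)$ is the *data price* and $\pi'=M(o,c_+)$ is the *center price*. The *gain* κ is a combination, with fixed positive coefficients, of the numbers $(x_+^b-o^b)(c_+^{1-b}-o^{1-b})$ over the active exponents $b$.

**Lemma 1.** *For $0<\delta\le1$ there are two kinds of bins with gain exactly δ: a* selector *bin with $\pi\lesssim1$ and $\pi'\lesssim\delta^q$, and a* needle *bin with $\pi\lesssim\delta^p$ and $\pi'\lesssim1$.*

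**Proof.** For the selector, take $(0,1,\delta^q)$ if $q>2$, and $(1,2,1+\delta)$ if $q=2$. For the needle, take $(0,\delta^p,1)$ if $p>2$, and $(1,1+\delta,2)$ if $p=2$. The bounds on the prices follow from $M\asymp\rho^2$ (Lemma 5).

The exponent $1-1/q$ is active when $q>2$, and $1/p$ is active when $p>2$. Hence $\kappa\gtrsim\delta$ in all four cases. Since $M$ is homogeneous of degree one, it remains to multiply the three numbers by $\delta/\kappa\lesssim1$. □

We also use a *padding* bin in which all data histograms vanish. Through its value in this bin, a center can add any nonnegative constant to its divergence from all the data.

### 3.2. Rigid instances

**Definition 2.** *A set $\mathcal H$ with unit weights is $(k_0,\varepsilon_0)$-rigid if there are $T>0$ and a finite family $\mathcal Q$ of queries, each with at most $k_0$ centers and loss at most $T$, such that for every $\xi\in\mathbb R^{\mathcal H}$,*
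$$\operatorname{osc}(\xi):=\max_{C,C'\in\mathcal Q}\sum_x\xi_x\big(M(x,C)-M(x,C')\big)\ \ge\ \varepsilon_0T\,\frac{\#\{x:|\xi_x|\ge1\}}{|\mathcal H|}.$$

**Lemma 2.** *If $\mathcal H$ is $(k_0,\varepsilon_0)$-rigid, $k\ge k_0$ and $\varepsilon\le\varepsilon_0/4$, then $S(k,\varepsilon)\ge\frac12\lfloor k/k_0\rfloor|\mathcal H|$.*

**Proof.** Take $m=\lfloor k/k_0\rfloor$ copies and add $m$ bins. The data and centers of the $j$-th copy have a common large value in the $j$-th new bin and zero in the other new bins. When we take one query from each copy, every histogram is then served by a center of its own copy.

Let $w'$ be a coreset and put $\xi=w'-1$. In each copy choose a pair $C,C'$ attaining the oscillation. Apply (2) to the union of the queries $C$ and to the union of the queries $C'$. This shows that the $m$ oscillations sum to at most $2\varepsilon mT$. An omitted histogram has $\xi_x=-1$, so at most $2\varepsilon m|\mathcal H|/\varepsilon_0\le m|\mathcal H|/2$ histograms are omitted. □

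**Lemma 3.** *For $0<\delta\le1$ there is a $(1,\varepsilon_0)$-rigid set of size $\lceil\delta^{-q}\rceil$ with $\varepsilon_0\gtrsim\delta$.*

**Proof.** Use $g=\lceil\delta^{-q}\rceil$ selector bins. The $j$-th histogram has only its $j$-th bit set. For each $v\in\{0,1\}^g$ take the center storing $v$, padded so that its center prices and padding total $g\pi'$. By (5), its divergence from histogram $j$ is $\pi+g\pi'-\delta v_j$. So we can take $T\lesssim g$, and $\operatorname{osc}(\xi)=\delta\|\xi\|_1$. □

The next instance combines the two kinds of bins. Its grid, in which each center selects a subset of the rows, follows the Euclidean construction of Huang, Li and Wu [9]. We also place a code in each grid cell, which supplies the factor $\varepsilon^{-2}$ when $k$ is small. Obtaining such a factor from a cube of logarithmic dimension is an idea from subspace sketching [12].

**Lemma 4.** *Let $0<\delta\le1$, let $t\ge1$ be an integer, and put $K=\lceil\delta^{-q}\rceil\lceil\delta^{-p}\rceil$. There is a $(2K,\varepsilon_0)$-rigid set of size $K^2t$ with*
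$$\varepsilon_0\gtrsim\frac{\delta}{\sqrt t\,\log^2(2t)}.$$

**Proof.** Put $g=\lceil\delta^{-q}\rceil$, $Y=\lceil\delta^{-p}\rceil$ and $D=\lceil3\log_2t\rceil+1$. Choose $U\subset\{0,1\}^D$ of size $t$ such that any four or fewer of its vectors are linearly independent over $\mathbb F_2$. A greedy choice works, since each new vector must avoid at most $t^3<2^D$ sums.

*The data.* There are $K$ selector bins, $K$ blocks of $D$ needle bins, $K$ *tag* bins and a padding bin. The needle bins are scaled by $1/D$, so their gain is $\delta/D$.

Histograms are indexed by $(i,j,u)\in[K]\times[K]\times U$, and we call $i$ the row. The histogram $(i,j,u)$ has selector bit $i$ set, stores $u$ in needle block $j$, and has a large constant value Λ in tag bin $i$. Its other bits and tag bins are zero.

*The queries.* Split the rows into $Y$ groups of size $g$. A query is specified by a group $G$, bits $(e_{ij})_{i\in G,\,j\in[K]}$, a vector $v\in\{0,1\}^D$ and an integer $0\le\tau<D$. It has the following centers, at most $2K$ in all.

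- For each row $i\notin G$, a *hub*. It agrees with that row on the selector and tag bins, has all needle bits zero, and has no padding.
- A *blank* center. All its bits and tag bins are zero, and its padding adds a constant $P$.
- For each $j\in[K]$, a *probe*. It stores $(e_{ij})_{i\in G}$ in the selector bins of $G$ and $v$ in needle block $j$. Its other bits and its tag bins are zero. It is padded so that its center prices and padding total $P+\delta+\delta\tau/D$.

The center prices of a probe total $O(g\delta^q+1)=O(1)$, so a constant $P$ suffices.

A hub is at divergence $O(\delta^p)$ from its own row, and at least $M(\Lambda,0)+M(0,\Lambda)$ from every other row. The blank center and the probes are at divergence between $M(\Lambda,0)$ and $M(\Lambda,0)+O(1)$ from all the data. For a large enough constant Λ, the rows outside $G$ therefore use their hubs, and the rows in $G$ use no hub. So every query has loss at most
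$$T\lesssim Kt(g+K\delta^p)\lesssim gKt=|\mathcal H|/Y.\tag{6}$$

*Rigidity.* Let $i\in G$. By (5), the divergence of $(i,j,u)$ from probe $j'$, minus its divergence from the blank center, is
$$\delta(1-e_{ij'})+\frac\delta D\big(\tau-\mathbf 1_{j=j'}\langle u,v\rangle\big).$$
Hence its divergence from the query is its divergence from the blank center minus $\frac\delta D\,e_{ij}(\langle u,v\rangle-\tau)_+$.

Fix ξ, $G$, $v$ and τ. Compare the query in which $e$ marks the cells where $\sum_u\xi_{iju}(\langle u,v\rangle-\tau)_+$ is positive with the query in which $e$ marks the other cells. This gives
$$\sum_{i\in G,\,j}\Big|\sum_u\xi_{iju}(\langle u,v\rangle-\tau)_+\Big|\le\frac D\delta\operatorname{osc}(\xi).$$
For integers $0\le y\le D$ we have $y\bmod2=y+2\sum_{\tau=1}^{D-1}(-1)^\tau(y-\tau)_+$. Therefore
$$\sum_{i\in G,\,j}\Big|\sum_u\xi_{iju}\big(1-(-1)^{\langle u,v\rangle}\big)\Big|\le\frac{4D^2}\delta\operatorname{osc}(\xi).\tag{7}$$

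For uniform $v$, the signs $(-1)^{\langle u,v\rangle}$ are uniform and four-wise independent. Thus $Z=\sum_u\xi_{iju}(-1)^{\langle u,v\rangle}$ has mean zero, second moment $\|\xi_{ij}\|_2^2$ and fourth moment at most $3\|\xi_{ij}\|_2^4$. Hölder's inequality gives $\mathbb E|Z|\ge\|\xi_{ij}\|_2/\sqrt3$. For any constant $a$ we have $\mathbb E|a-Z|\ge|a|$, and hence $\mathbb E|a-Z|\ge\mathbb E|Z|/2$.

Averaging (7) over $v$ and summing over the groups, we get
$$\frac{YD^2}{\delta}\operatorname{osc}(\xi)\gtrsim\sum_{i,j}\|\xi_{ij}\|_2\ge\frac{\#\{x:|\xi_x|\ge1\}}{\sqrt t}.$$
Together with (6), this proves the lemma. □

### 3.3. Proof of Theorem 3

A set of $k+1$ distinct histograms has no smaller coreset, because any $k$ of them can be served with zero loss. This settles the case where ε exceeds a small constant.

Otherwise, let $C_0$ be a large constant. Lemmas 2 and 3 with $\delta=C_0\varepsilon$ give $S\gtrsim k\varepsilon^{-q}$. This suffices if $k<8$.

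For $k\ge8$, put $\delta=\max\{C_0\varepsilon,(8/k)^{1/\Gamma}\}\le1$. In Lemma 4 we then have $2K\le8\delta^{-\Gamma}\le k$. We can choose $t\ge1$ with $\varepsilon_0\ge4\varepsilon$ and $t\gtrsim(\delta/\varepsilon)^2/\log^4(2\delta/\varepsilon)$. Lemma 2 gives
$$S\gtrsim kKt\gtrsim\frac{k\,\varepsilon^{-2}\,\delta^{2-\Gamma}}{\log^4(2\delta/\varepsilon)}.$$
Since $\delta^{-\Gamma}\asymp\min\{k,\varepsilon^{-\Gamma}\}$, the numerator is comparable to the second term of (3). If $k\ge\varepsilon^{-\Gamma}$, the denominator is bounded. □

**Remark 3.** Theorem 3 also holds when data and centers must be strictly positive frequency histograms. Add a small $\zeta>0$ to every bin, multiply by ζ, and append a bin that brings the total mass to one. The new bin contributes $O(\zeta^2)$, so the divergences divided by ζ tend to the original ones. The proof uses finitely many queries, and each histogram has positive divergence from one of them, so coreset weights stay bounded as $\zeta\to0$. A limit of smaller coresets would then contradict the proof above.

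## 4. No coresets for $|\alpha|\ge1$

**Theorem 4.** *Let $|\alpha|\ge1$, $\lambda\in[0,1]$ and $k\ge2$. For each type of clustering, there are arbitrarily large sets of strictly positive two-bin histograms for which every $\frac12$-coreset contains the whole set.*

**Proof.** Again we take $l=r$. Let $i,j$ range over $\{-n,\dots,n\}$. We first find positive numbers $t_i,c_j,c_*$, depending on a parameter $R\to\infty$, such that
$$M(t_i,c_j)/R\to100^{\,i-j},\qquad M(t_i,c_*)/R\to0.\tag{8}$$

Suppose that some $b\ge1$ is active. For fixed $t$ we have $M(t,c)\sim t^bu(c)$ as $c\to0$, where $u(c)$ is a positive multiple of $c^{1-b}$, or of $\log(1/c)$ if $b=1$. If the only active exponent is some $b<0$, the same holds as $c\to\infty$. In both cases take $t_i=100^{i/b}$ and $c_*=1$, and choose $c_j$ with $u(c_j)=100^{-j}R$.

In the remaining case $M(t,c)=c\log(c/t)-c+t$. Take $t_i=\exp(-100^iR)$, $c_j=100^{-j}$ and $c_*=\min_it_i$.

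Now give unit weights to the histograms $x_i=(t_i,t_{-i})$, and let $C_j=\{(c_j,c_*),(c_*,c_{-j})\}$. By (8), $M(x_i,C_j)/R\to100^{-|i-j|}$. For large $R$, applying (2) to $C_j$ forces $w'_j\le2$ for every $j$. If some $w'_j$ vanished, we would have $L_{w'}(C_j)<0.05R$ and $L_w(C_j)>0.99R$, contradicting (2). □

## 5. Conclusion

For $k\ge2$, α-clustering has coresets of size independent of the data exactly when $|\alpha|<1$, and (3) gives that size up to logarithmic factors. The exponent $p$ measures how well a distant center can distinguish two nearby histograms. The exponent $q$ measures how many independent distinctions one center can make. Empty bins can raise either exponent above its Euclidean value of 2. For $\alpha\ne0$, a sided divergence raises one of them and a symmetrized or mixed divergence raises both.

We have not determined the exact logarithmic factors. Nor have we treated soft clustering, or summaries made of histograms that do not belong to the data.

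## Appendix A. Properties of α-divergences

In both appendices, exponents lie in $I=[1/p,1-1/q]$ and prototypes are those of Section 2. Put $q'=q/(q-1)\le2$. The first lemma is standard.

**Lemma 5.** *For $b,b'\in I$ we have $A_b\asymp\rho^2$ and $A_{b'}\le(1+O(|b-b'|))A_b$. Consequently,*
$$\rho(x,z)^2\lesssim M(x,\theta)+M(z,\theta),\qquad M(x,\theta)\lesssim M(z,\theta)+\rho(x,z)^2.\tag{9}$$

**Proof.** The function $G(b)=b(1-b)A_b(x,c)$ is nonnegative and concave on $(0,1)$. So $G(b)/b$ is nonincreasing and $G(b)/(1-b)$ is nondecreasing. Also $G(1/2)=\rho(x,c)^2/2$. This proves the first two claims. Hence $M(x,\theta)\asymp\sum_\nu\lambda_\nu\rho(x,c_\nu)^2$, and (9) follows from the triangle inequality for ρ. □

To control the inner product in (4), define for $v\in\mathbb R^d$
$$\Phi_{b,o}(v)=\sum_{\rm bins}v^2\,(|v|+o^b)^{1/b-2},$$
where bins with $v=0$ contribute zero.

**Lemma 6.** *For $b\in I$, the following hold.*

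1. *$\Phi_{b,o}(x^b-o^b)\asymp\rho(x,o)^2\asymp\Phi_{1-b,o}(x^{1-b}-o^{1-b})$.*
2. *If $\tau\ge1$, then $\tau^{q'}\Phi_{b,o}(v)\le\Phi_{b,o}(\tau v)\le\tau^p\Phi_{b,o}(v)$. If $0\le\tau\le1$, then $\Phi(\tau v)\le\tau\Phi(v)$ for both $\Phi=\Phi_{b,o}$ and $\Phi=\Phi_{1-b,o}$.*
3. *$|\langle v,y\rangle|\lesssim\Phi_{b,o}(v)+\Phi_{1-b,o}(y)$.*
4. *$\Phi_{b,o}(v)\lesssim\Phi_{b,z}(v)+\rho(z,o)^2$.*
5. *$\mathbb E\,\Phi_{b,o}\big(t^{-1/q'}\sum_{j=1}^t\sigma_ju_j\big)\lesssim\frac1t\sum_{j=1}^t\Phi_{b,o}(u_j)$.*

**Proof.** It suffices to treat one bin. Write $\phi=\Phi_{b,o}$ and $\psi=\Phi_{1-b,o}$.

(1) For $X,Z\ge0$ and $e$ in a compact subset of $(0,\infty)$, we have $|X^e-Z^e|\asymp|X-Z|(|X-Z|+Z)^{e-1}$. Use this with $e=1/(2b)$ and with $e=1/(2-2b)$.

(2) The derivative of $\log\phi$ with respect to $\log|v|$ lies between $2$ and $1/b$, hence in $[q',p]$. For ψ it lies between $2$ and $1/(1-b)$, so it exceeds one.

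(3) Let $v,y>0$. The functions $J(v)=\phi(v)/v$ and $J^*(y)=\psi(y)/y$ are increasing. If $v\le o^b$, then $J(v)\asymp vo^{1-2b}\lesssim o^{1-b}$, and in that range $J^*(y)\asymp yo^{2b-1}$. If $v>o^b$, then $J(v)\asymp v^{(1-b)/b}\gtrsim o^{1-b}$, and in that range $J^*(y)\asymp y^{b/(1-b)}$. In both cases $J^*(J(v))\asymp v$. So $y\le J(v)$ gives $vy\le\phi(v)$, while $y>J(v)$ gives $\psi(y)\ge yJ^*(J(v))\gtrsim vy$.

(4) If $|v|\le2|z^b-o^b|$, then $\phi(v)\lesssim\rho(z,o)^2$ by parts 1 and 2. Otherwise $|v|+o^b$ and $|v|+z^b$ are within a factor two.

(5) Let $\mu=(\frac1t\sum|u_j|^{q'})^{1/q'}$, which we may assume positive, and let $V=t^{-1/q'}\sum\sigma_ju_j$. Since $q'\le2$, we have $\mathbb EV^2\le\mu^2$. Part 2 gives $\phi(V)\le(1+|V/\mu|^p)\phi(\mu)$, so $\mathbb E\phi(V)\lesssim\phi(\mu)$ by Khintchine's inequality.

The terms with $|u_j|\ge\mu/2$ carry at least half of $\sum|u_j|^{q'}$, and they satisfy $\phi(u_j)\ge(2|u_j|/\mu)^{q'}\phi(\mu/2)$. Hence $\frac1t\sum\phi(u_j)\ge\phi(\mu/2)\gtrsim\phi(\mu)$. □

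**Lemma 7.** *Let $0<a\le B$. If $\rho(x,z)^2\le a$ and $M(z,\theta)\le B$, then*
$$|M(x,\theta)-M(z,\theta)|\lesssim B(a/B)^{1/p}.$$
*The same holds with a query $C$ in place of θ.*

**Proof.** Put $\tau=(B/a)^{1/p}$ and apply (4) with $o=z$. The terms $\lambda_\nu A_{b_\nu}(x,z)$ are $O(a)$, and $a\le B/\tau$. For $b=b_\nu$, put $v=x^b-z^b$ and $y=\lambda_\nu(c_\nu^{1-b}-z^{1-b})$. Lemma 6 gives
$$\tau|\langle v,y\rangle|\lesssim\Phi_{b,z}(\tau v)+\Phi_{1-b,z}(y)\lesssim\tau^pa+\lambda_\nu\rho(z,c_\nu)^2\lesssim B.$$
For a query, apply this to the best prototype for $z$ and to the best prototype for $x$. By (9), both have $M(z,\theta)\lesssim B$. □

The next lemma is the main estimate. The two exponents appear in it separately.

**Lemma 8.** *Fix $b_1,b_2$, a histogram $o$, and numbers $\omega>0$ and $0<a\le B$. For $j=1,\dots,t$, suppose that*
$$0<\omega_j\le\omega,\qquad\omega_j\rho(x_j,z_j)^2\le a,\qquad\omega_j\rho(z_j,o)^2\le B.$$
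*Then*
$$\mathbb E\sup_{\theta:\ \omega M(o,\theta)\le B}\Big|\sum_j\sigma_j\omega_j\big(M(x_j,\theta)-M(z_j,\theta)\big)\Big|\lesssim B\,(a/B)^{1/p}\,t^{1-1/q}.$$

**Proof.** Put $\tau=(B/a)^{1/p}$. We treat $\nu=1,2$ separately, writing $b=b_\nu$ and $y=\lambda_\nu(c_\nu^{1-b}-o^{1-b})$. By (4), the ν-th part of $M(x_j,\theta)-M(z_j,\theta)$ is
$$\lambda_\nu\big(A_b(x_j,o)-A_b(z_j,o)\big)-\frac{\langle x_j^b-z_j^b,\,y\rangle}{b(1-b)}.$$
The first term depends on θ only through $\lambda_\nu\le1$. Lemma 7 gives $\omega_j|A_b(x_j,o)-A_b(z_j,o)|\lesssim B/\tau$. So this term contributes $O(\sqrt t\,B/\tau)$, and $\sqrt t\le t^{1-1/q}$.

For the second term, put $u_j=\tau(\omega_j/\omega)(x_j^b-z_j^b)$. Parts 1, 2 and 4 of Lemma 6 give
$$\omega\Phi_{b,o}(u_j)\le\omega_j\Phi_{b,o}\big(\tau(x_j^b-z_j^b)\big)\lesssim\omega_j\big(\tau^p\rho(x_j,z_j)^2+\rho(z_j,o)^2\big)\lesssim B.$$
Also $\omega\Phi_{1-b,o}(y)\lesssim\omega M(o,\theta)\le B$. With $V=t^{-1/q'}\sum\sigma_ju_j$, part 3 gives, uniformly in θ,
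$$\Big|\sum_j\sigma_j\omega_j\langle x_j^b-z_j^b,y\rangle\Big|=\frac{t^{1/q'}}\tau\,\omega|\langle V,y\rangle|\lesssim\frac{t^{1/q'}}\tau\big(\omega\Phi_{b,o}(V)+B\big).$$
Part 5 finishes the proof. □

## Appendix B. Proof of Theorem 2

Random halving is classical in discrepancy theory [13]. Chaining around an approximate clustering, with cells grouped by their cost, is used in the Euclidean analyses [6–9]. In place of Euclidean nets we use shattering, which we bound by Rademacher averages as in [14].

A class $\mathcal F$ of real functions *γ-shatters* a set $X$ if there are levels $(\ell_x)_{x\in X}$ such that, for every sign pattern σ, some $f\in\mathcal F$ satisfies $\sigma_x(f(x)-\ell_x)\ge\gamma$ on $X$. We use the following theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [15]; see also [16, Theorem 12.8].

> Let $\mathcal F$ consist of functions from a set of at most $n$ points to $[0,B]$, and let $0<\gamma\le B$. If $\mathcal F$ does not $(\gamma/4)$-shatter more than $V$ points, then it has a γ-net in the supremum norm whose cardinality has logarithm $O\big((1+V)\log^2(2nB/\gamma)\big)$.

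**Lemma 9.** *Fix $b_1,b_2$ and $0<a\le B$. Let $X$ be a finite set of histograms with weights $\omega_x>0$, and suppose that it is γ-shattered by the functions $f_\theta(x)=\min\{B,\omega_xM(x,\theta)\}$. Then:*

1. *$|X|\le1+O((B/\gamma)^q)$.*
2. *If $X$ splits into $g$ groups such that $\omega_x\rho(x,x')^2\le a$ for all $x,x'$ in the same group, then $|X|\le1+g+O\big((a/B)^{q/p}(B/\gamma)^q\big)$.*

**Proof.** Let $\theta_\sigma$ realize the pattern σ. The all-positive pattern gives $\ell_x+\gamma\le B$, so no truncation occurs at a negative sign. The shattering inequalities therefore also hold for $\omega_xM(x,\theta_\sigma)$.

Let $o\in X$ have the largest weight ω. The all-negative pattern and (9) give $\omega_x\rho(x,o)^2\lesssim B$ for all $x\in X$. From now on we fix $\sigma_o=-1$, so that $\omega M(o,\theta_\sigma)\le B$. We apply Lemma 8 with a constant multiple of $B$ in place of $B$.

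(1) Choose the other $t=|X|-1$ signs at random. The levels average out, so
$$\gamma t\le\mathbb E\sum_{x\ne o}\sigma_x\omega_x\big(M(x,\theta_\sigma)-M(o,\theta_\sigma)\big)+\frac B\omega\,\mathbb E\Big|\sum_{x\neq o}\sigma_x\omega_x\Big|.$$
Lemma 8, with $z_j=o$ and $a\asymp B$, bounds the first term by $O(Bt^{1-1/q})$. The second is at most $B\sqrt t$. Hence $t\lesssim(B/\gamma)^q$.

(2) Within the groups, form as many disjoint pairs $(x_j,z_j)$ from $X\setminus\{o\}$ as possible. If there are $t$ pairs, then $|X|\le1+g+2t$. Let $z_j$ be the heavier member of its pair, with weight $\omega_j$. Give $x_j$ a random sign $\sigma_j$ and $z_j$ the opposite sign. Then
$$2\gamma t\le\mathbb E\sum_j\sigma_j\omega_j\big(M(x_j,\theta_\sigma)-M(z_j,\theta_\sigma)\big)\lesssim B(a/B)^{1/p}t^{1-1/q}$$
by Lemma 8. Solving for $t$ gives the claim. □

**Lemma 10.** *Consider one round of Algorithm 1, with the seeds fixed and the signs unconditioned. If $0<\eta\le1$ and $n\ge N(k,\eta)$, then*
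$$\mathbb E\sup_C\frac{\big|\sum_{x\ \rm light}\sigma_xw_xM(x,C)\big|}{L_w(C)+E}\lesssim\eta\log^4n,$$
*where $C$ ranges over all $I$-queries.*

**Proof.** The hypothesis implies $\sqrt{k/n}\le\eta$. It also implies $n>k$, so $E>0$. By Lemma 5, we may restrict $b_1,b_2$ to a grid of $n+1$ points of $I$, at an additive cost $O(1/n)$. Put
$$T(C)=E+\sum_iW_iM(z_i,C).$$
By (9), $T(C)\lesssim L_w(C)+E$, so it suffices to prove the bound with denominator $T(C)$. Below, $x$ ranges over light histograms. Write $M(x,C)=M(z(x),C)+r_x(C)$.

*Step 1: the seeds.* The terms $M(z(x),C)$ contribute at most
$$\max_i\frac1{W_i}\Big|\sum_{i(x)=i}\sigma_xw_x\Big|$$
to the ratio. Lightness gives $\sum_{i(x)=i}w_x^2\le4kW_i^2/n$. The expectation is therefore $O(\sqrt{k\log n/n})=O(\eta\sqrt{\log n})$.

*Step 2: very expensive queries.* Suppose that $T(C)>n^pE$. Apply Lemma 7 with $a=4E/(nw_x)$ and $B=M(z(x),C)+4T(C)/(nw_x)$. Then $(a/B)^{1/p}\le1/n$, so $\sum_xw_x|r_x(C)|\lesssim T(C)/n$.

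*Step 3: levels.* The other queries fall into $O(\log n)$ classes $T/2<T(C)\le T$, where $T=2^jE$ and $j\ge0$. Fix one class. Put $\omega_x=nw_x/T$ and $y_x=\omega_xM(z(x),C)$. Then
$$\omega_x\rho(x,z(x))^2\le4,\qquad\sum_xy_x\le n,\qquad\sum_i\max_{i(x)=i}y_x\le4k.\tag{10}$$
Let $X_1(C)=\{x:y_x\le1\}$. For powers of two $2\le Y\le8k$, let $X_Y(C)=\{x:Y/2<y_x\le Y\}$. These sets partition the light histograms.

Fix $Y$. By (10), $X_Y(C)$ has at most $2n/Y$ elements and meets at most $8k/Y$ cells. Within each cell it is an interval in the order by weight. So it takes at most $(n+1)^{2k}$ values as $C$ varies.

Let $F_C$ be the vector equal to $\omega_xr_x(C)$ on $X_Y(C)$ and to zero elsewhere. By Lemma 7, $\|F_C\|_\infty\le\delta_0Y$ for some $\delta_0\asymp Y^{-1/p}$. There are $O(\log^2n)$ pairs $(T,Y)$, so it remains to prove
$$\mathbb E\sup_C|\langle\sigma,F_C\rangle|\lesssim n\eta\log^2n.\tag{11}$$

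*Step 4: nets.* Let $\eta/2\le\delta\le\delta_0$. Fix the set $X=X_Y(C)$ and the exponents $b_1,b_2$. By (9) and (10), we have $\omega_xM(x,C)\le B$ on $X$, where $B$ is a large constant multiple of $Y$. Hence, on $X$,
$$F_C(x)=\min_{\theta\in C}f_\theta(x)-y_x.$$
In each cell, the numbers $y_x$ are fixed multiples of the largest one, which lies in $[0,Y]$. So the vectors $y$ have a $(\delta Y/2)$-net of log-cardinality $O(k\log n)$.

If $Y\ge2$, the weights in $X$ within one cell differ by at most a factor two. By (10), Lemma 9(2) then applies with $a=24$ and $g\le8k/Y$. Lemma 9(1) applies for every $Y$. Thus the functions $f_\theta$ can $(\delta Y/8)$-shatter at most $O(V(\delta))$ points, where
$$V(\delta)=\min\big\{\delta^{-q},\ k/Y+Y^{-q/p}\delta^{-q}\big\}\gtrsim1.$$

Taking a minimum of $k$ functions preserves uniform approximation. We apply the covering theorem to each of the $k$ prototypes, and then take the union over all choices of $X,b_1,b_2$. This gives a $\delta Y$-net of the vectors $F_C$ of log-cardinality $O(kV(\delta)\log^2n)$. The approximant of $F_C$ is supported on $X_Y(C)$.

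*Step 5: chaining.* Approximate $F_C$ at the scales $\delta_j=2^{-j}\delta_0$, starting from the zero vector and stopping as soon as $\delta_j\le\eta$. The remainder has $\ell_1$-norm at most $2n\eta$. The increment at scale δ has Euclidean norm $O(\delta\sqrt{nY})$.

For $m$ vectors $v$ of Euclidean norm at most $R$, we have $\mathbb E\max|\langle\sigma,v\rangle|\le R\sqrt{2\log(2m)}$. Summing over the $O(\log n)$ scales gives
$$\mathbb E\sup_C|\langle\sigma,F_C\rangle|\lesssim n\eta+\log^2n\cdot\max_{\eta/2\le\delta\le\delta_0}\sqrt{nk\,Y\delta^2V(\delta)}.\tag{12}$$
In this range $Y\lesssim\delta^{-p}$, so
$$Y\delta^2V(\delta)\lesssim\min\{\delta^{2-\Gamma},k\delta^2\}+Y^{1-q/p}\delta^{2-q}.$$

The minimum is $O(\eta^{2-\Gamma})$. It is also at most $(\delta^{2-\Gamma})^{2/\Gamma}(k\delta^2)^{1-2/\Gamma}=k^{1-2/\Gamma}$.

The last term is $O(\eta^{2-q})$ if $q\ge p$. If $q=2$, it equals $Y^{1-2/p}$ with $Y\lesssim\min\{k,\eta^{-p}\}$, so it is $O(\min\{k,\eta^{-\Gamma}\}^{1-2/\Gamma})$.

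In all cases $kY\delta^2V(\delta)\lesssim\eta^2N(k,\eta)\le\eta^2n$. Now (12) gives (11). □

**Proof of Theorem 2.** By Markov's inequality, each condition in step 2 of Algorithm 1 fails for at most $n/4$ histograms. So each round deletes at least $n/4$ histograms. A draw of signs is accepted with probability at least $1/2$. A round costs $O(ndk)$ expected operations, and the sizes decrease geometrically. This proves the bound on the running time.

Let $e$ be the largest relative change of the loss during one round, over all $I$-queries. Let $\mathrm{OPT}>0$ be the optimal Euclidean $k$-means loss of the current square roots. Since
$$M(x,\theta)\gtrsim\sum_\nu\lambda_\nu\|\sqrt x-\sqrt{c_\nu}\|_2^2\ge\Big\|\sqrt x-\sum_\nu\lambda_\nu\sqrt{c_\nu}\Big\|_2^2,$$
every query has $L_w(C)\gtrsim\mathrm{OPT}$. The expectation of $E$ is $O(\log n)\cdot\mathrm{OPT}$. Conditioning on acceptance of the signs at most doubles an expectation. So Lemma 10 gives $\mathbb E[e\mid\text{past}]\lesssim\eta\log^5n$ whenever $n\ge N(k,\eta)$.

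Put $\eta_0=c\varepsilon/\log^5(2k/\varepsilon)$ for a small constant $c>0$, and let $N_0=N(k,\eta_0)$. The function $\eta^\Gamma N(k,\eta)$ is nondecreasing in η. This gives the stated bound on $N_0$. It also shows that a round of size $n>N_0$ can use $\eta=\eta_0(N_0/n)^{1/\Gamma}$. Since the sizes decrease geometrically,
$$\mathbb E\sum_{\rm rounds}e\lesssim\eta_0\log^5N_0.$$
For $c$ small enough, the expectation is at most $\varepsilon/20$. With probability at least $9/10$, we then have $\sum e\le\varepsilon/2$. On this event, the loss of every query changes by a factor between $1-\varepsilon/2$ and $\exp(\varepsilon/2)\le1+\varepsilon$. □
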